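# A Sharp Threshold on Q-Function Evaluations per Task in Multi-Task Reinforcement Learning with a Shared Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that must find one policy for many $\gamma$-discounted tasks while working on one task at a time. The tasks have $S$ states and $A$ actions and may have different dynamics, but one policy is optimal at every state of every task. As in policy mirror descent, the agent sees a task only through the $Q$-functions of policies of its choice, and it may request $m$ of them per task. We show that tractability is decided by the sign of $\gamma+\gamma^m-1$.

If $\gamma+\gamma^m<1$, an elimination method with exact $Q$-functions is suboptimal on at most $S(A-1)$ tasks of any sequence. If $\gamma+\gamma^m>1$ and $A$ is a sufficiently large constant, every deterministic method with exact $Q$-functions can be kept a constant distance from optimality for $e^{\Omega(S)}$ tasks. The same lower bound holds for randomized methods on i.i.d. tasks when evaluations may have any fixed positive worst-case error. The critical budget is therefore about $H\ln H$ evaluations per task, where $H=1/(1-\gamma)$. If the tasks also share their optimal value function, one exact evaluation per task gives bounded total suboptimality for every $\gamma$.

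**Keywords:** Multi-Task Reinforcement Learning, Incremental Policy Gradient Methods, Oracle Complexity

## 1 Introduction

A reinforcement learning agent is often trained in many environments and asked to produce one policy for all of them. When the environments are numerous, it cannot evaluate its policy in each one before every update. Incremental methods evaluate the policy in one task, take a step, and move on. Bai and Doan (2024) propose such a method, incremental policy mirror descent (IPMD), for tasks that share a transition kernel and differ in their rewards.

The hope behind this approach is that small amounts of work on related tasks add up. We ask whether this is true when the environments have different dynamics. We consider a very favorable case, suggested by the GridWorld experiment of Bai and Doan, in which one path solves all the environments. We assume that one policy is optimal in every task, at every state. The tasks then do not conflict, and the solution does not depend on how often each is drawn.

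**Contribution:** Suppose that the agent may compute $m$ $Q$-functions per task. We prove that the problem has a phase transition at
$$\gamma+\gamma^m=1 .$$

- If $\gamma+\gamma^m<1$, an incremental method with exact evaluations makes at most $S(A-1)$ mistakes, for any number of tasks in any order. This is optimal among deterministic methods. The guarantee extends to inexact evaluations, approximately shared policies, and finite policy classes (Theorem 4).
- If $\gamma+\gamma^m>1$ and $A$ is a large enough constant, no deterministic method gets within a certain constant of optimality in $e^{\Omega(S)}$ tasks, even with exact evaluations and a common known reward (Theorem 6). Neither does any randomized method on i.i.d. tasks, if evaluations have an arbitrarily small fixed worst-case error (Theorem 7). These lower bounds are the main results.
- For $m=1$ the critical discount factor is $1/2$. The deterministic lower bound persists when all kernels are within total variation distance $h$ of one another, for any $h\in((1-\gamma)/\gamma,1]$ (Corollary 11).
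- If the optimal value function is also shared, one exact evaluation per task suffices for every $\gamma$ (Theorem 12).

We do not settle the boundary $\gamma+\gamma^m=1$, or the case of randomized methods with exact evaluations. The lower bounds do not apply to agents that observe individual transitions.

### 1.1 Related Works

For one task, policy mirror descent converges linearly with suitable step sizes (Lan, 2023; Xiao, 2022). With a common kernel, the sum of the task values is itself a value function, and changing rewards can be handled by the regret analysis of Even-Dar et al. (2009). This is the setting of Bai and Doan (2024) and Zhu et al. (2024). With different kernels, global guarantees for policy gradient methods use a condition on visitation distributions (Zeng et al., 2021) or carry an error that grows with the heterogeneity (Jin et al., 2022; Labbi et al., 2025). Abbasi-Yadkori et al. (2013) allow changing kernels, but reveal each one to the learner.

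The closest work is that of Malik et al. (2021). They prove query lower bounds when the tasks share a policy that is optimal from the initial state, using trees with exponentially many states. When the shared policy is near-optimal at every state, they give a positive result, assuming common deterministic transitions and an oracle for optimal values. We work under the every-state assumption with arbitrary kernels. Our lower bounds are exponential in the number of states, and we locate the budget at which they cease to hold. Li (2026) proves lower bounds for a related single-task problem, learning a realizable optimal policy from trajectories with resets. To our knowledge, no threshold of the present kind was known.

The upper bound adapts the action elimination argument of Ye (2011), Hansen et al. (2013) and Scherrer (2016). The condition $\gamma^m<1-\gamma$ already appears in Scherrer's proof, where the eliminated action is identified through the unknown optimal value. We identify one from the observations and combine this with the halving rule (Littlestone, 1988).

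The lower bounds use a resisting oracle (Nemirovski and Yudin, 1983), a statistical query argument (Kearns, 1998), and a chain resembling that of Johnson et al. (2023). The new ingredient is a way to make almost any policy optimal without changing the first $m$ evaluations of the chain.

## 2 Multi-Task Reinforcement Learning

Task $i$ is a Markov decision process $(\mathcal S,\mathcal A,\mathcal P^i,\mathcal R^i,\gamma)$ with $|\mathcal S|=S$, $|\mathcal A|=A$, rewards in $[0,1]$, and $\gamma\in(0,1)$. Let $V^i_\pi,Q^i_\pi$ be the value functions of a stationary, possibly randomized, policy $\pi$, and let $V^i_\star,Q^i_\star$ be the optimal ones. We write
$$H=\frac1{1-\gamma},\qquad \Delta^i(s,a)=V^i_\star(s)-Q^i_\star(s,a),\qquad \zeta=|\gamma+\gamma^m-1| .$$

**Assumption 1** *There is a deterministic policy $\pi^\star$ with $\Delta^i(s,\pi^\star(s))\le\xi$ for all $i$ and $s$.*

We take $\xi=0$ except in Algorithm 1 and Theorem 4. Then $\pi^\star$ is optimal in each task, so it maximizes $\sum_iV^i_\pi(s)$ at every state.

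An *evaluation* of $\pi$ in task $i$ returns a table $\widehat Q$ with $\|\widehat Q-Q^i_\pi\|_\infty\le\eta$. It is *exact* if $\eta=0$.

The tasks are met in *visits*. At visit $k$ the agent announces a policy $\pi_k$ and is given a task $i_k$, without its label. It makes at most $m$ evaluations in that task, the first at $\pi_k$. The visit is an *$\varepsilon$-mistake* if $\|V^{i_k}_\star-V^{i_k}_{\pi_k}\|_\infty>\varepsilon$.

For the lower bounds we allow more. An *$m$-limited agent* has $N$ labeled tasks and unlimited memory and computation. It chooses tasks and policies adaptively, in any order, and then outputs a policy. Its only restriction is to evaluate each task at most $m$ times. An agent that visits each task once is $m$-limited.

We denote by $\mathbf 1_s$ the point mass at $s$, and set $\langle\mu,v\rangle=\sum_s\mu(s)v(s)$.

## 3 Incremental Policy Iteration with Elimination

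IPMD updates $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\alpha_kQ^{i_k}_{\pi_k}(s,a))$. For a policy with full support, this becomes a greedy step as $\alpha_k\to\infty$. Algorithm 1 takes greedy steps within a visit. It does not pass the resulting policy to the next task, because that policy may disagree with $\pi^\star$ almost everywhere. It keeps only the fact that one particular action at one particular state is wrong.

The input $\Pi$ is a finite class of deterministic policies containing $\pi^\star$. If $\Pi$ contains all deterministic policies, the set $\mathcal V$ is a product of action sets, and a visit costs $O(mSA)$ operations besides the evaluations.

---

**Algorithm 1** Incremental Policy Iteration with Elimination

**Input:** $\mathcal V=\Pi$ and the threshold $b=(\xi+6\eta H^2)/\zeta$.

**for** $k=0,1,\dots$ **do**

1. Let $\pi_k(s)$ be the action chosen at $s$ by the most policies in $\mathcal V$, with ties broken by a fixed rule. Receive task $i_k$.
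2. Set $\pi_{(1)}=\pi_k$. For $t=1,\dots,m$, evaluate $\pi_{(t)}$ to obtain $\widehat Q_t$, and let $\pi_{(t+1)}$ be greedy for $\widehat Q_t$.
3. Let $\bar s$ maximize $G(s)=\max_a\widehat Q_m(s,a)-\widehat Q_1(s,\pi_k(s))$.
4. If $G(\bar s)>b$, delete from $\mathcal V$ all policies that choose $\pi_k(\bar s)$ at $\bar s$.

---

We need three preliminary results, proved in Appendices 6.1–6.3. The first concerns one visit.

**Lemma 1** *Let $e=\|V^{i_k}_\star-V^{i_k}_{\pi_k}\|_\infty$. Then*
$$(1-\gamma^m)e-2\eta H^2\le G(\bar s)\le e+2\eta,\qquad \Delta^{i_k}(\bar s,\pi_k(\bar s))\ge(1-\gamma-\gamma^m)e-4\eta H^2 .$$

The second says that a transition component common to all rows only shifts values by a constant. This lets us design tasks using kernels with small negative entries.

**Lemma 2** *Suppose that $\gamma\mathcal P(\cdot\mid s,a)=\beta\mathcal K(\cdot\mid s,a)+\kappa\omega$, where $\mathcal K$ is a signed kernel and the measure $\omega$ does not depend on $(s,a)$. Given a table $X$ and a policy $\pi$, let $v(s)=\sum_a\pi(a\mid s)X(s,a)$. If $\|\mathcal R+\beta\mathcal Kv-X\|_\infty\le\delta$, then*
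$$\|Q_\pi-X-\kappa H\langle\omega,v\rangle\|_\infty\le H\delta .$$
*The same holds for $Q_\star$ when $v(s)=\max_aX(s,a)$.*

The third moves almost all of a uniform distribution onto a sparse random set while preserving $m$ averages exactly. Its proof combines duality with the net argument of Haussler and Welzl (1987).

**Lemma 3** *Let $\nu$ be uniform on a set $L$ of size $n$, let $v_1,\dots,v_m:L\to\mathbb R$ be fixed, and let $\theta\in(0,1)$. Let $B$ contain each point of $L$ independently with probability $1/A$. With probability at least $1-(n+1)^{m+1}e^{-\theta n/A}$, there is a distribution $\mu$ on $L$ such that*
$$\mu(B)\ge1-\theta,\qquad\langle\mu,v_t\rangle=\langle\nu,v_t\rangle\quad(1\le t\le m).$$

## 4 Main Results

### 4.1 Enough Evaluations per Task

**Theorem 4** *Suppose that $\gamma+\gamma^m<1$ and Assumption 1 holds with $\pi^\star\in\Pi$. Set*
$$M=\min\{S(A-1),\lfloor A\ln|\Pi|\rfloor\},\qquad\varepsilon=2(\xi+8\eta H^2)/\zeta .$$
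*On every sequence of tasks, Algorithm 1 makes at most $M$ $\varepsilon$-mistakes. When $\xi=\eta=0$ and $\pi^\star$ is unrestricted, no deterministic agent can guarantee fewer than $S(A-1)$ $0$-mistakes, for any $m$.*

**Remark 5** *For i.i.d. tasks, a uniformly chosen one of the first $K$ policies is therefore $\varepsilon$-optimal in a fresh task with probability at least $1-M/K$.*

*Suppose instead that $\xi=\eta=0$ and every task appears in each window of $\tau$ visits, as in Bai and Doan (2024). Then $\pi_k$ is exactly optimal in all tasks for $k\ge\tau M$. Indeed, a window without a deletion certifies the current policy, and after $M$ deletions no further mistake is possible.*

**Proof** If $G(\bar s)>b$, Lemma 1 gives $e>b-2\eta$, and then
$$\Delta^{i_k}(\bar s,\pi_k(\bar s))>\zeta(b-2\eta)-4\eta H^2\ge\xi .$$
Thus $\pi^\star$ is never deleted. Each deletion excludes a new pair $(s,a)$ with $a\ne\pi^\star(s)$ and removes at least a $1/A$ fraction of $\mathcal V$. So there are at most $M$ deletions.

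If $G(\bar s)\le b$, Lemma 1 and $\gamma^m<1/2$ give $e\le2(b+2\eta H^2)\le\varepsilon$. Hence every $\varepsilon$-mistake causes a deletion.

For the last claim, make every state absorbing. Give reward $1$ to the actions in a set $C(s)$, initially $\mathcal A$, and reward $0$ to the others. If $\pi_k$ gives positive probability to an action outside these sets, present the current task. Otherwise choose $s$ with $|C(s)|\ge2$, remove from $C(s)$ an action used by $\pi_k$, and present the new task. Every visit is a mistake until all the sets are singletons, which takes at least $S(A-1)$ visits. Any policy that chooses from the final sets is optimal in all the tasks. ■

### 4.2 Too Few Evaluations per Task

In this subsection $\gamma+\gamma^m>1$. Define
$$\kappa=\frac{\zeta}{2(m+1)(m+2)},\qquad\theta=\frac{\kappa^3}{8H},\qquad\varepsilon_0=\frac{\kappa^4}{4},$$
and let $A\ge2/\theta$ and $S=mn+2$. All tasks will have the same reward, the indicator of one state. We say that the agent *fails* if its output and every policy it evaluates satisfy
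$$V^i_\star(s)-V^i_\pi(s)\ge\varepsilon_0\quad\text{for every task }i\text{ and every state }s .$$

**Theorem 6** *Suppose that $\gamma+\gamma^m>1$, $A\ge2/\theta$, and*
$$4mN(n+1)^{m+1}<e^{\theta n/A}. \tag{1}$$
*For every deterministic $m$-limited agent with exact evaluations, there are $N$ tasks with a common reward and a common optimal policy on which the agent fails.*

**Theorem 7** *Suppose that $\gamma+\gamma^m>1$, $A\ge2/\theta$, $0<\eta\le1$, and*
$$p:=8m^2N\exp\Big(-\frac{\eta^2n}{128A^2H^2}\Big)<1 .$$
*For every randomized $m$-limited agent, there are a distribution over tasks with a common reward and a common optimal policy, and an $\eta$-accurate evaluation rule, such that the agent fails on $N$ i.i.d. tasks with probability at least $1-p$. The rule is a fixed function of the task and the policy.*

*If also $A\ge4H/\eta$, this remains true when each evaluation reports, to within $\eta$ in $\ell_1$, the discounted state visitation distribution from a uniform initial state.*

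**Remark 8** *For fixed $\gamma,m,A,\eta$, both theorems allow $N=e^{\Omega(S)}$. Together with Theorem 4, they show that the worst-case number of mistakes falls from exponential to linear in $S$ as $m$ crosses*
$$\frac{\ln(1-\gamma)}{\ln\gamma}\sim H\ln H\qquad(\gamma\to1).$$
*No form is assumed for the update, so the bounds cover all step sizes, mirror maps and control variates that respect the budget. The last part of Theorem 7 covers approximate ordinary policy gradients, which are products of visitation probabilities and $Q$-values.*

**The construction.** The agent is shown a decoy with $m$ layers that does not depend on $\pi^\star$. Each evaluation exposes the apparently best actions of one more layer. On about a $1/A$ fraction of the states these actions happen to agree with $\pi^\star$. We join those states into a hidden cycle of length $m$, which multiplies their value by about $1/(1-\gamma^m)$. Every other state can enter the cycle through its $\pi^\star$-action, at the cost of one factor $\gamma$. This is profitable precisely when $\gamma/(1-\gamma^m)>1$.

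Set $\beta=\gamma-(m+2)\kappa$ and $\lambda=1/(1-\beta^m)$. Since $\gamma>1/2$ and $\zeta<1$, we have $\beta>0$ and $\kappa<1/12$. Also
$$\beta+\beta^m\ge\gamma+\gamma^m-(m+1)(\gamma-\beta)=1+\zeta/2 .$$
It follows that
$$\beta^m\ge\kappa,\qquad1-\beta\ge\kappa,\qquad\lambda\kappa\le1,\qquad\beta\lambda\ge1+m\kappa, \tag{2}$$
where the last inequality uses $\beta\lambda-1=\lambda(\beta+\beta^m-1)$.

The states are $z$, $g$, and disjoint layers $L_1,\dots,L_m$ of size $n$. The reward is $1$ at $g$ and $0$ elsewhere. Let $\nu_j$ be uniform on $L_j$, and put
$$\nu_0=(1-\kappa)\mathbf 1_z+\kappa\mathbf 1_g,\qquad\omega=\mathbf 1_z+\mathbf 1_g+\sum_{j=1}^m\nu_j .$$

A *decoy* consists of a marked action $\sigma(s)$ at each layer state and numbers $q_1,\dots,q_m\in[0,\theta]$. Its signed kernel $\mathcal K_0$ sends $z$ and $g$ to $z$ under every action. For $s\in L_j$,
$$\mathcal K_0(\cdot\mid s,a)=\begin{cases}\nu_{j-1},&a=\sigma(s),\\ \nu_j+q_j(\mathbf 1_z-\nu_{j-1}),&a\ne\sigma(s).\end{cases}$$

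To plant $\pi^\star$, let $B_j=\{s\in L_j:\sigma(s)=\pi^\star(s)\}$. Choose distributions $\mu_j$ on $L_j$, and put $\mu_0=\mu_m+\kappa(\mathbf 1_g-\mathbf 1_z)$. For $0\le j\le m$ define
$$w_j=\lambda\kappa\beta^j,\qquad\ell_j=(1+j\kappa)\kappa\beta^j .$$
By (2), $\beta\ell_j\le\ell_j\le\beta w_j$. Hence some $c_j\in[0,1]$ satisfies $\beta(c_jw_j+(1-c_j)\ell_j)=\ell_j$. Let $\mathcal K$ agree with $\mathcal K_0$ except in the rows
$$\mathcal K(\cdot\mid s,\pi^\star(s))=\begin{cases}\mu_{j-1},&s\in B_j,\\ c_j\mu_j+(1-c_j)\nu_j+q_j(\mathbf 1_z-\nu_{j-1}),&s\in L_j\setminus B_j.\end{cases}$$

The *planted task* has the kernel defined by $\gamma\mathcal P=\beta\mathcal K+\kappa\omega$. Each row of $\mathcal K$ has mass one and at most one negative term, either $-\kappa\mathbf 1_z$ or $-q_j\nu_{j-1}$. That term is dominated by $\kappa(\omega-\nu_m)$. Since $\beta+(m+2)\kappa=\gamma$, the kernel $\mathcal P$ is stochastic, and
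$$\gamma\mathcal P(\cdot\mid s,a)\ge\kappa\nu_m . \tag{3}$$
The same argument applies with $\mathcal K_0$ in place of $\mathcal K$.

The next two lemmas are proved in Appendices 6.4 and 6.5. The first shows that the planting works.

**Lemma 9** *Suppose that $\mu_j(B_j)\ge1-\theta$ and $\nu_j(B_j)\le\theta$ for $1\le j\le m$. Then $\pi^\star$ is optimal in the planted task, and its action is the unique optimal one at every layer state. Moreover, every policy with*
$$\frac1n\sum_{s\in L_m}\pi(\pi^\star(s)\mid s)\le\frac12 \tag{4}$$
*satisfies $V_\star-V_\pi\ge\varepsilon_0$ at every state.*

We now define the tables shown to the agent. Given $y\in[0,1]^m$, set
$$u_0=\kappa,\qquad u_j=\beta u_{j-1}\frac{y_j-q_j(1-y_j)}{1-\beta(1-y_j)} . \tag{5}$$
Let $X^y(z,\cdot)=0$ and $X^y(g,\cdot)=1$. For $s\in L_j$, let
$$X^y(s,a)=\begin{cases}\beta u_{j-1},&a=\sigma(s),\\ \beta(u_j-q_ju_{j-1}),&a\ne\sigma(s).\end{cases}$$
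For a policy $\pi$, write
$$x(s)=\pi(\sigma(s)\mid s),\qquad v(s)=\sum_a\pi(a\mid s)X^y(s,a),\qquad Y(\pi,y)=X^y+\kappa H\langle\omega,v\rangle .$$
None of these objects depends on $\pi^\star$.

**Lemma 10** *Suppose that $y_t=q_t/(1+q_t)$ for some $1\le t\le m$.*

*(a) We have $u_j=0$ for $j\ge t$, and $X^y=0$ on $L_j$ for $j>t$. Thus $Y(\pi,y)$ does not depend on the marks, $q_j$, or $y_j$ of any layer $j>t$.*

*(b) Every distribution $\mu$ on $L_j$ satisfies $|\langle\mu,v\rangle-u_j|\le\frac14|\langle\mu,x\rangle-y_j|$.*

*(c) If $\langle\nu_j,v\rangle$ and $\langle\mu_j,v\rangle$ are within $\delta$ of $u_j$ for all $1\le j\le m$, then $\|Q_\pi-Y(\pi,y)\|_\infty\le2H\delta$ in the planted task.*

**Proof of Theorem 6** We first answer all the requests, and then construct tasks for which the answers are exact.

Each task has its own decoy, built one layer at a time. When a task is evaluated for the $t$-th time, at a policy $\pi$, proceed as follows.

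1. At each $s\in L_t$, mark an action of smallest probability under $\pi$.
2. Set $y_j=\langle\nu_j,x\rangle$ for $j\le t$.
3. Fix $q_t=y_t/(1-y_t)$. Since $y_t\le1/A$, we have $q_t\le2/A\le\theta$.
4. Return $Y(\pi,y)$.

By Lemma 10(a), this answer does not depend on the layers still to be built. By parts (a) and (b), its vector $v$ satisfies
$$\langle\nu_j,v\rangle=u_j\qquad(1\le j\le m). \tag{6}$$
When the agent stops, complete any unfinished decoys arbitrarily. The agent is deterministic, so the marks, the vectors $v$, and its at most $mN+1$ policies are now fixed.

Choose $\pi^\star$ uniformly at random. For each task and layer, $B_j$ contains each state independently with probability $1/A$. Apply Lemma 3 to the restrictions to $L_j$ of that task's vectors $v$, of which there are at most $m$. Except with probability $(n+1)^{m+1}e^{-\theta n/A}$, it gives $\mu_j$ such that
$$\mu_j(B_j)\ge1-\theta,\qquad\langle\mu_j,v\rangle=\langle\nu_j,v\rangle\quad\text{for each of these }v. \tag{7}$$

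By Hoeffding's inequality and $1/A\le\theta/2$, the event $\nu_j(B_j)>\theta$ has probability at most $e^{-\theta^2n/2}\le e^{-\theta n/A}$. Likewise, each of the agent's policies violates (4) with probability at most $e^{-n/8}$. The probability that any of these exceptions occurs is at most
$$mN\big((n+1)^{m+1}+1\big)e^{-\theta n/A}+(mN+1)e^{-n/8}\le4mN(n+1)^{m+1}e^{-\theta n/A}<1 .$$

Fix a $\pi^\star$ for which none occurs, and plant it in all $N$ decoys. By (6), (7) and Lemma 10(c) with $\delta=0$, every answer was the exact $Q$-function. So the agent produces the same run on these tasks. By Lemma 9, $\pi^\star$ is optimal in all of them and the agent fails. ■

**Proof of Theorem 7** Put $\delta=\eta/(8H)$ and $E=\exp(-\delta^2n/(2A^2))$, so that $p=8m^2NE$.

*Tasks.* Choose $\pi^\star$ uniformly and set $q_j=1/(A-1)$. Call $\sigma$ *regular* if $n/(2A)\le|B_j|\le2n/A$ for all $j$. A uniform $\sigma$ is irregular with probability at most $2mE$, by Hoeffding's inequality. To draw a task, choose a uniform regular $\sigma$ and let $\mu_j$ be uniform on $B_j$. Lemma 9 applies to every such task.

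*Evaluation rule.* Given $\pi$, set $y_j=1/A$ if $|\langle\nu_j,x\rangle-1/A|\le\delta$, and $y_j=\langle\nu_j,x\rangle$ otherwise. Return $Y(\pi,y)$ if it is $\eta$-accurate, and $Q_\pi$ otherwise.

For visitation reports, let $\mathcal P^y$ be the Markov chain obtained from the kernel $(\beta\mathcal K_0+\kappa\omega)/\gamma$ by taking the marked action with probability $y_j$ throughout $L_j$. Its discounted visitation distribution $d^y$ depends only on $y$ and is uniform within each layer. Report $d^y$ if it is $\eta$-accurate, and the true distribution $d_\pi$ otherwise.

*An ideal run.* Draw all marks independently and uniformly, without requiring regularity. Answer the $t$-th evaluation of a task with $Y(\pi,y)$, and $d^y$ if required, where $y_j$ is as above for $j<t$ and $y_j=1/A$ for $j\ge t$.

This run is independent of $\pi^\star$. By Lemma 10(a), the history up to and including the $t$-th request to a task is also independent of that task's marks on $L_t,\dots,L_m$. So for each evaluation and each layer $j$, Hoeffding's inequality shows that the following statements fail with probabilities at most $2E$, $2E$ and $E$, respectively:
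$$|\langle\nu_j,x\rangle-1/A|\le\delta\quad\text{if }j\ge t, \tag{8}$$
$$\Big|\sum_{s\in B_j}\big(x(s)-\langle\nu_j,x\rangle\big)\Big|\le\frac{\delta n}{2A}, \tag{9}$$
$$\frac1n\sum_{s\in L_j}\pi(\pi^\star(s)\mid s)\le\frac1A+\delta . \tag{10}$$
For (8) we use the randomness of the marks. For (9) and (10) we condition on the marks and the agent's random seed, and use the randomness of $\pi^\star$. The output violates (4) with probability at most $E$.

Thus, except with probability $(5m^2+2m+1)NE\le p$, all marks are regular, (8)–(10) always hold, and the output satisfies (4). Call this the good event.

*Comparison with the real run.* Couple the two runs by resampling only the irregular $\sigma$'s, and suppose that the good event occurs. By (8), the ideal vector $y$ is the one used by the evaluation rule. By (9) and regularity, $\langle\mu_j,x\rangle$ and $\langle\nu_j,x\rangle$ are both within $2\delta$ of $y_j$. Lemma 10(b,c) then gives $\|Q_\pi-Y(\pi,y)\|_\infty\le H\delta\le\eta$.

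The planted task differs from the decoy only in the rows of $\pi^\star$. Hence (10) gives $\|\nu_j(\mathcal P_\pi-\mathcal P^y)\|_1\le2\delta+2(1/A+\delta)$. From the identity
$$d_\pi-d^y=\gamma d^y(\mathcal P_\pi-\mathcal P^y)(I-\gamma\mathcal P_\pi)^{-1}$$
we obtain $\|d_\pi-d^y\|_1\le H(4\delta+2/A)$. This is at most $\eta$ when $A\ge4H/\eta$.

By induction over the evaluations, the real and ideal runs coincide on the good event. Since (10) implies (4), Lemma 9 shows that the agent fails. Averaging over $\pi^\star$ gives a fixed $\pi^\star$ for which this happens with probability at least $1-p$. ■

### 4.3 Cyclic Order and Nearly Identical Dynamics

The next result returns to the protocol of IPMD. It also shows that a small difference between kernels is enough for hardness.

**Corollary 11** *Consider deterministic agents with exact evaluations, and tasks with a common optimal policy.*

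*(a) Let $H\ge3$, and suppose that one evaluation is made per iteration, in cyclic order over $N$ tasks. There are $A=\mathrm{poly}(H)$, $S=\mathrm{poly}(H)\ln(2N)$ and $\varepsilon=1/\mathrm{poly}(H)$ for which finding a policy that is $\varepsilon$-optimal in every task takes $\Theta(NH\ln H)$ iterations in the worst case. This is the order needed to solve every task separately.*

*(b) Let $h\in(0,1]$ and $\gamma'=\gamma h/(1-\gamma+\gamma h)$. If $\gamma'+(\gamma')^m>1$, then Theorem 6 holds at discount $\gamma$, with constants computed from $\gamma'$, for tasks whose kernels differ by at most $h$ in total variation in every row. For $m=1$ the condition is $h>(1-\gamma)/\gamma$.*

**Proof** (a) Take the largest $m$ with $\gamma^m\ge2(1-\gamma)$. Then $m=\Theta(H\ln H)$ and $\zeta\ge1/H$. Thus $A=\lceil2/\theta\rceil$ and $1/\varepsilon_0$ are polynomially bounded in $H$, and (1) holds for some $n=\mathrm{poly}(H)\ln(2N)$. Put $\varepsilon=\varepsilon_0/2$. The agent is $m$-limited during its first $mN$ iterations, so Theorem 6 gives the lower bound.

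For the upper bound, run policy iteration separately in each task. After $O(H\ln(H/\varepsilon))$ passes, every $Q^i_\star$ is known to within $\varepsilon/(4H)$. At each state choose an action that minimizes the largest estimated gap over the tasks. Comparison with $\pi^\star$ shows that its true gaps are at most $\varepsilon/H$. The resulting policy is $\varepsilon$-optimal in every task.

(b) Given a task with discount $\gamma'$ and kernel $\mathcal P$, keep its reward and use discount $\gamma$ and kernel $(1-h)\mathbf 1_s+h\mathcal P(\cdot\mid s,a)$. With $c=1-\gamma+\gamma h\le1$, the Bellman equation shows that the new value functions are
$$V_\pi(s)/c\qquad\text{and}\qquad Q_\pi(s,a)+\gamma(1-h)V_\pi(s)/c .$$
Optimal policies are unchanged, suboptimality does not decrease, and each new evaluation can be computed from the old one. Apply Theorem 6 to the induced agent for discount $\gamma'$. ■

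### 4.4 Shared Optimal Values

In the hard instances, the states with unexpectedly high optimal value change from task to task. Some such variation is necessary. The following method uses optimism, in the spirit of $Q$-learning with aggregated states (Dong et al., 2019).

Start with the table $U_0\equiv H$. At visit $k$, let $\pi_k$ be deterministic and greedy for $U_k$. Evaluate it once, and set
$$e_k=\max_s\Big(\max_aU_k(s,a)-V^{i_k}_{\pi_k}(s)\Big),\qquad U_{k+1}=\min\big\{U_k,\;Q^{i_k}_{\pi_k}+\gamma e_k\big\}.$$

**Theorem 12** *Suppose that evaluations are exact, and that the tasks share an optimal policy and an unknown optimal value function $V_\star$. For every $\gamma\in(0,1)$ and every sequence of tasks,*
$$\sum_{k\ge0}\|V_\star-V^{i_k}_{\pi_k}\|_\infty\le SAH^2 .$$

**Proof** We show by induction that $U_k\ge0$ and $U_k(s,\pi^\star(s))\ge V_\star(s)$. If this holds at visit $k$, then $e_k\ge\|V_\star-V^{i_k}_{\pi_k}\|_\infty$. The Bellman equations give $V_\star(s)\le Q^{i_k}_{\pi_k}(s,\pi^\star(s))+\gamma e_k$, so it also holds at visit $k+1$.

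At a state attaining $e_k$, the entry $U_k(s,\pi_k(s))$ decreases by at least $(1-\gamma)e_k$. No entry increases, and the entries initially sum to $SAH$. Therefore $(1-\gamma)\sum_ke_k\le SAH$. ■

## 5 Example

A small example shows why the threshold for $m=1$ is $1/2$. There are $n$ states with actions $0$ and $1$, and an absorbing state $z$ with no reward. At each of the $n$ states, action $1$ pays $1$ and action $0$ pays nothing.

Fix a nonempty set $B$ of these states and a state $s_0\in B$. Let $\pi^\star$ choose action $1$ exactly on $B$. The action $\pi^\star(s)$ leads to $s_0$, and the other action leads to $z$.

For every $B$, evaluating the all-zero policy returns $Q(s,0)=0$ and $Q(s,1)=1$. Yet $V_\star(s_0)=H$, so outside $B$ the optimal action values are
$$Q_\star(s,0)=\frac{\gamma}{1-\gamma},\qquad Q_\star(s,1)=1 .$$
If $\gamma>1/2$, the same table is consistent with each of the other $2^n-1$ deterministic policies being the unique optimal one. If $\gamma<1/2$, Lemma 1 certifies that action $0$ is wrong at all $n$ states. The construction in Section 4.2 preserves this kind of ambiguity against randomized policies and $m$ adaptive evaluations.

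## 6 Appendix

### 6.1 Proof of Lemma 1

Drop the task index. Let $V_t$ be the value of $\pi_{(t)}$ and $e_t=\|V_\star-V_t\|_\infty$, so that $e_1=e$. Let $T$ be the Bellman optimality operator and $T_t$ the Bellman operator of $\pi_{(t)}$.

Greediness gives $T_{t+1}V_t\ge TV_t-2\eta\ge V_t-2\eta$. Iterating $T_{t+1}$ yields $V_{t+1}\ge V_t-2\eta H$. Therefore
$$V_{t+1}=T_{t+1}V_{t+1}\ge TV_t-2\eta-2\gamma\eta H=TV_t-2\eta H .$$
It follows that $e_{t+1}\le\gamma e_t+2\eta H$, and so $e_m\le\gamma^{m-1}e+2\eta H^2$.

Put $W=V_\star-V_1$. Since $V_\star-\gamma e_m\le TV_m\le V_\star$,
$$W(s)-\gamma e_m-2\eta\le G(s)\le W(s)+2\eta .$$
Maximizing over $s$ and using $1+\gamma H^2\le H^2$ proves the first claim.

Finally, $Q_\star(s,\pi_k(s))\le V_1(s)+\gamma e$. Hence
$$\Delta(\bar s,\pi_k(\bar s))\ge W(\bar s)-\gamma e\ge G(\bar s)-2\eta-\gamma e\ge(1-\gamma-\gamma^m)e-4\eta H^2 .\qquad■$$

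### 6.2 Proof of Lemma 2

Let $c=\kappa H\langle\omega,v\rangle$. In either case, the relevant Bellman operator maps $X+c$ to
$$\mathcal R+\gamma\mathcal Pv+\gamma c=\mathcal R+\beta\mathcal Kv+\kappa\langle\omega,v\rangle+\gamma c=\mathcal R+\beta\mathcal Kv+c .$$
This is within $\delta$ of $X+c$. The operator is a $\gamma$-contraction, so its fixed point is within $H\delta$ of $X+c$. ■

### 6.3 Proof of Lemma 3

Maximize $\mu(B)$ over the distributions $\mu$ that satisfy the $m$ equalities. This linear program is bounded, and $\nu$ is feasible. By duality, its value is
$$\min\big\{\langle\nu,\varphi\rangle:\ \varphi\in\mathrm{span}(1,v_1,\dots,v_m),\ \ \varphi\ge0\text{ on }L,\ \ \varphi\ge1\text{ on }B\big\}.$$
Suppose that the value is below $1-\theta$, and let $\varphi$ attain it. The set $D=\{s:\varphi(s)<1\}$ is disjoint from $B$, and Markov's inequality gives $|D|>\theta n$.

Every set of this form is cut out of the fixed points $(v_1(s),\dots,v_m(s))$ by an affine inequality in $\mathbb R^m$. These sets form a class of VC dimension at most $m+1$, so Sauer's lemma bounds their number by $(n+1)^{m+1}$. A fixed set with more than $\theta n$ elements is disjoint from $B$ with probability at most $e^{-\theta n/A}$. A union bound completes the proof. ■

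### 6.4 Proof of Lemma 9

Let $X(z,\cdot)=0$ and $X(g,\cdot)=1$. For $s\in L_j$, define
$$X(s,a)=\begin{cases}w_j,&a=\pi^\star(s),\ s\in B_j,\\ \ell_j,&a=\pi^\star(s),\ s\notin B_j,\\ \beta\ell_{j-1},&a=\sigma(s)\ne\pi^\star(s),\\ \beta\ell_j,&\text{otherwise.}\end{cases}$$
By (2),
$$w_j\ge\ell_j,\qquad\ell_j-\beta\ell_{j-1}=\kappa^2\beta^j\ge\kappa^3,\qquad(1-\beta)\ell_j\ge\kappa^3 .$$
Thus $\pi^\star(s)$ maximizes $X(s,\cdot)$ with margin at least $\kappa^3$. The vector $v=\max_aX$ has entries in $[0,1]$. It equals $w_j$ on $B_j$ and $\ell_j$ on $L_j\setminus B_j$.

For $j\ge1$, the hypotheses give $|\langle\mu_j,v\rangle-w_j|\le\theta$ and $|\langle\nu_j,v\rangle-\ell_j|\le\theta$. These bounds also hold for $j=0$, because
$$\langle\nu_0,v\rangle=\kappa=\ell_0,\qquad\langle\mu_0,v\rangle=\kappa+\langle\mu_m,v\rangle,\qquad\kappa+w_m=w_0 .$$
Each correction $q_j\langle\mathbf 1_z-\nu_{j-1},v\rangle$ has magnitude at most $\theta$. Substituting in the four types of rows gives $\|\mathcal R+\beta\mathcal Kv-X\|_\infty\le2\theta$.

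By Lemma 2, $Q_\star$ is within $2H\theta=\kappa^3/4$ of $X$ plus a constant. Hence $\Delta(s,a)\ge\kappa^3/2$ at every layer state and every $a\ne\pi^\star(s)$. At $z$ and $g$ all actions are identical. So $\pi^\star$ is optimal.

For the last claim, use the identity
$$V_\star(s)-V_\pi(s)=\sum_a\pi(a\mid s)\Delta(s,a)+\gamma\big[\mathcal P_\pi(V_\star-V_\pi)\big](s),$$
in which both terms are nonnegative. The first term and (4) give $\langle\nu_m,V_\star-V_\pi\rangle\ge\kappa^3/4$. The second term and (3) then give $V_\star(s)-V_\pi(s)\ge\kappa^4/4$ at every state. ■

### 6.5 Proof of Lemma 10

(a) The numerator in (5) vanishes at $j=t$. Hence $u_j=0$ for all $j\ge t$, and both entries of $X^y$ vanish on $L_j$ for $j>t$.

(b) Equation (5) is equivalent to
$$u_j=y_j\,\beta u_{j-1}+(1-y_j)\,\beta(u_j-q_ju_{j-1}).$$
Thus $\langle\mu,v\rangle-u_j=(\langle\mu,x\rangle-y_j)D_j$, where $D_j=\beta(1+q_j)u_{j-1}-\beta u_j$.

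Since $q_j\le\kappa\le1-\beta$, both $\beta y_j$ and $\beta q_j(1-y_j)$ lie between $0$ and the denominator in (5). Therefore $|u_j|\le|u_{j-1}|\le\kappa$, and $|D_j|\le3\kappa\le1/4$.

(c) We have $v(z)=0$ and $v(g)=1$, so $\langle\nu_0,v\rangle=u_0$. By part (a), $u_m=0$, so $\langle\mu_0,v\rangle=\kappa+\langle\mu_m,v\rangle$ is within $\delta$ of $u_0$.

A marked row of $\mathcal K$ in layer $j$ is $\nu_{j-1}$ or $\mu_{j-1}$. Its product with $v$ is within $\delta$ of $u_{j-1}$. An unmarked row is a mixture of $\nu_j$ and $\mu_j$, plus $q_j(\mathbf 1_z-\nu_{j-1})$. Its product with $v$ is within $2\delta$ of $u_j-q_ju_{j-1}$. The rows at $z$ and $g$ have no error. Hence $\|\mathcal R+\beta\mathcal Kv-X^y\|_\infty\le2\delta$, and Lemma 2 applies. ■
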